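# Exact inverse position kinematics in polynomial time for most targets, with a tolerance on the joint limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The settings in which a robotic arm reaches a target are the zeros of a box-constrained least squares function. The known bounds for finding them grow exponentially with the number $n$ of joints. We give a method for arbitrary serial arms with revolute and prismatic joints, scaled to unit size. It finds an exact solution that exceeds the joint limits by at most $\delta$, or proves that there is none within the limits. For all target positions outside a set of volume $\gamma$, the number of real operations is polynomial in $n$, $1/\delta$ and $1/\gamma$. The method also represents the whole solution set with respect to any fixed number of separable Lipschitz criteria. The results extend to full poses if the Jacobian stays uniformly away from corank two, which holds when nine consecutive revolute axes are generic. The proof rests on a Sard-type theorem with constants polynomial in $n$. All exponents are absolute, but very large.

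**Key Words:** Global optimization, optimal solution set, inverse kinematics, smoothed complexity, quantitative Sard theorem

**Mathematics subject classifications:** 90C26, 90C60, 70B15, 14P10

## 1 Introduction

Let $g(x)$ be the position of the tip of a serial arm at the setting $x\in\mathbb R^n$, and let the box $X^0$ describe the joint limits. A designer wants to know whether a target $P$ can be reached and, if so, by which settings.

Eichfelder, Gerlach and Sumi [10] treat this question by minimizing $\|g(x)-P\|_2^2$ over $X^0$. Their modified αBB method computes an $(\varepsilon,\delta)$-minimal set, that is, a finite set of $\varepsilon$-optimal points which comes within $\delta$ of every global minimizer. Two difficulties remain. The cost grows rapidly with $n$: one of their examples with five joints ran for three days without finishing. Moreover, an $\varepsilon$-optimal point need not be close to a solution, and it does not show that one exists.

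Other global approaches use box subdivision [14, 18], mixed-integer relaxations [8] or polynomial optimization [16]. They have no polynomial bound in $n$. Exact polynomial algorithms are known for special arms without joint limits. These include planar chains and chains of spherical joints [11], and, for extremal reach and workspace questions, classes of chains whose consecutive axes meet [5, 6]. For general arms one can discretize the workspaces of successive subchains, in the spirit of [9] and of approximation schemes for bounded treewidth [3]. This yields a residual $\varepsilon$ at a cost polynomial in $n/\varepsilon$, but leaves the second difficulty open.

We show that both difficulties can be overcome for most targets. The central result is Theorem 3.6. Take any arm of unit size, any compact set $S$ of settings and any $\eta\le1/n$. Outside a set of volume $\eta$, every position within $\eta^K$ of $g(S)$ is attained exactly at a setting within $\eta$ of $S$, where the Jacobian has smallest singular value at least $\eta^K$. The exponent $K$ is absolute, and no assumption is made on the axes.

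This does not follow from Yomdin's quantitative Sard theorem [17]. Its constants are exponential in $n$ (see [13, Theorem G]), and Example 3.2 shows that this is unavoidable for arms. There, every target is exponentially close to a critical value.

Theorem 3.7 turns the geometric statement into an algorithm with a tolerance $\delta$ on the joint limits. Its answers are always correct, and its cost is polynomial outside a small set of targets. To our knowledge, it is the first such bound for exact solutions of general spatial arms. For full poses we need the additional rank condition (5) below.

Several tools are adapted from earlier work. The lists in the algorithm are built by the trimming technique of [12]. Lemma 2.4 is a quantitative real counterpart of low-support concentration for products of invertible matrices [2]. Second-order expansions on the kernel of the differential are standard in geometric control [1], and the use of random data follows smoothed analysis [15].

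Section 2 fixes the model and proves auxiliary estimates. Section 3 states the method and analyzes it. Section 4 draws consequences for robot design, and Section 5 lists open questions.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B(y,r)$ for a closed ball. The letter $C$ denotes absolute constants, which may change from line to line. "Small" means below an absolute constant. We count real arithmetic operations, comparisons, square roots, and evaluations of $\sin$, $\cos$ and the given criteria.

A *joint* is a vector field $V_i(y)=b_i+\omega_i\times y$ on $\mathbb R^3$. It is *revolute* if $|\omega_i|=1$ and $\omega_i\cdot b_i=0$, and *prismatic* if $\omega_i=0$ and $|b_i|=1$. Its flow $E_i(t)$ consists of rigid motions. An *arm* is a sequence of such joints, with kinematic map

$$g(x):=E_1(x_1)\cdots E_n(x_n)\,p\in M. \tag{1}$$

We consider two tasks.

* In the *position task*, $p=0$, $M=\mathbb R^3$ and $m:=3$. This covers the arms of [10].
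* In the *pose task*, $p\in(\mathbb R^3)^3$ consists of the origin and the first two unit vectors. Here $M$ is the orbit of $p$ under rigid motions, and $m:=6$.

In both cases the rigid motions act transitively and isometrically on the $m$-dimensional manifold $M$, and they preserve its volume. By transitivity there is an absolute $r_0>0$ such that the orthogonal projection onto $T_yM$ is injective on $M\cap B(y,r_0)$ for every $y\in M$.

For a box $X^0$ put $X^\delta:=X^0+[-\delta,\delta]^n$ and $D:=X^{1/n}$. Except in Lemmas 3.4 and 3.5, we assume that $n\ge2$ and that the arm is *normalized*:

$$X^0\subset[-4,4]^n,\qquad |b_i|\le1,\qquad \sum_i|b_i||x_i|\le1\ \text{ for all }x\in X^0. \tag{2}$$

This is a choice of scale. If $\Lambda$ bounds the prismatic displacements and the distances of the revolute axes from the origin, then $4n\Lambda$ is a suitable unit of length.

On $D$, every partial product in (1) moves the origin by at most $2$. Let $\tilde E_i$ be the conjugate of $E_i$ by $E_1(x_1)\cdots E_{i-1}(x_{i-1})$. Then

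$$g(x+t)=\tilde E_1(t_1)\cdots\tilde E_n(t_n)\,g(x). \tag{3}$$

With $v_i:=\partial_ig$ it follows that $\partial_i\partial_jg=\tilde\omega_i\times v_j$ for $i\le j$, componentwise in the pose task. Hence

$$|v_i|\le7,\qquad|\partial_i\partial_jg|\le7\qquad\text{on }D. \tag{4}$$

For a set $J$ of joints let $v_J:=\bigwedge_{j\in J}v_j$, and put $\Delta_k(x):=\max_{|J|=k}|v_J(x)|$, with $\Delta_k:=0$ if $k>n$. Let $\sigma(x)^2$ be the $m$-th largest eigenvalue of $G(x):=Dg(x)Dg(x)^\top$. By (4), $\sigma\ge\Delta_m/C$ on $D$.

In the pose task we always assume that, for some $\chi\in(0,1]$,

$$\Delta_5(x)\ge\chi\quad\text{for all }x\in X^0. \tag{5}$$

This permits singular settings of corank one. In the position task we assume nothing of this kind and set $\chi:=1$.

Since the solution set typically has dimension $n-m$, a representation of polynomial size cannot resolve all coordinates at once. We therefore let the user select $q\ge0$ criteria.

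**Definition 2.1.** *Let $c(x)=\sum_ic_i(x_i)$, where each $c_i:[-5,5]\to\mathbb R^q$ is $1$-Lipschitz in the maximum norm and $c_i(0)=0$. A finite set $A\subset X^\delta$ is an* exact $(\delta,c)$-representation *for $P\in M$ if*

*(a) $g(a)=P$ for all $a\in A$, and*

*(b) for every $\bar x\in X^0$ with $g(\bar x)=P$ there is an $a\in A$ with $\|c(a)-c(\bar x)\|_\infty\le\delta$.*

In particular, $A=\emptyset$ proves that $P\notin g(X^0)$. For $c(x)=x$ and reachable $P$ we recover the notion of [10] in the maximum norm, with $\varepsilon=0$ and with points taken from $X^\delta$.

We need two volume estimates on $\Omega:=M\cap B(0,10)$. This set contains every target within distance $1$ of $g(D)$.

**Lemma 2.2.** *Fix $d$ and a norm on the space $\mathcal P_d$ of restrictions to $M$ of polynomials of degree at most $d$. For $F\in\mathcal P_d$ with $\|F\|=1$ and $\theta>0$,*
$$\operatorname{vol}\{P\in\Omega:|F(P)|\le\theta\}\le C_d\,\theta^{1/(3d)}.$$

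*Proof.* By [7], a nonzero polynomial of degree at most $d$ on a ball in $\mathbb R^k$ satisfies $|F|\le\theta\max|F|$ on at most a fraction $4k\theta^{1/d}$ of the ball. This settles the position task.

Parametrize a pose by a translation and a quaternion $\zeta$ with $1\le|\zeta|\le2$. Lebesgue measure is then mapped to a multiple of the volume, and $|\zeta|^{2d}F$ is a polynomial of degree at most $3d$. Apply the same inequality and the equivalence of norms on $\mathcal P_d$. □

**Lemma 2.3.** *Let $\phi_s$ be the flow of $b+\omega\times y$ with $|b|,|\omega|\le1$. Let $\mathcal B\subset\Omega$ be measurable and $0<\beta\le1$. Let $\mathcal B'$ consist of those $P\in\mathcal B$ for which $\{s\in[0,\beta]:\phi_s(P)\in\mathcal B\}$ has measure at most $\tau$. Then $\operatorname{vol}\mathcal B'\le C\tau/\beta$.*

*Proof.* For every $y\in M$, the set $\{s\in[0,\beta]:\phi_s(y)\in\mathcal B'\}$ has measure at most $\tau$. To see this, apply the definition at elements approaching its infimum. The set is empty unless $|y|\le C$. Integration over $y$ gives $\beta\operatorname{vol}\mathcal B'\le C\tau$. □

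The next lemma bounds a function on all of $D$ by its values under small changes of a few variables. The loss is only linear in $n$.

**Lemma 2.4.** *Let $\Pi(x)=A_1e^{x_1B_1}\cdots A_ne^{x_nB_n}$ be a product of square matrices of size at most $w$, and let $f(x)=\ell^\top\Pi(x)r$. Suppose that $|\ell|$, $|r|$, $\|\Pi\|$ and $\|\Pi^{-1}\|$ are at most $\Gamma$ on $D$. Let $x\in D$, $0<\rho\le1$ and $\beta>0$. Suppose that $|f(x+t)|\le\beta$ whenever $x+t\in D$, $\|t\|_1\le\rho$, and $t$ has at most $w$ nonzero entries. Then*
$$\max_D|f|\le C_{w,\Gamma}\,\frac n\rho\,\beta^{1/w}.$$

*Proof.* By conjugation, as in (3),
$$\Pi(x+t)\Pi(x)^{-1}=e^{t_1\tilde B_1}\cdots e^{t_n\tilde B_n}.$$
Given $x^*\in D$, divide each $x_i^*-x_i$ into $\lceil9w/\rho\rceil$ equal steps. We obtain
$$f(x^*)=\ell^\top N_1\cdots N_L\tilde r,\qquad \tilde r=\Pi(x)r,\qquad L\le10wn/\rho.$$
After moving a scalar from $\tilde r$ to $\ell$, we may assume $|\tilde r|=1$ and $|\ell|\le\Gamma^3$. Every ordered subproduct $N_I$ corresponds to a point of $D$. Thus $\|N_I\|\le H:=\Gamma^2$, and $|\ell^\top N_I\tilde r|\le\beta$ if $|I|\le w$.

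Put $\theta:=\beta^{1/w}$. If $2HL\theta>1$, the claim follows from $|f|\le\Gamma^3$. So assume $2HL\theta\le1$.

We construct subspaces $U_k$ backwards, starting with $U_{L+1}=\mathbb R\tilde r$. At step $k$, begin with $U=U_{k+1}$. As long as some unit vector $v\in U_{k+1}$ has $\operatorname{dist}(N_kv,U)>\theta$, replace $U$ by $U+\mathbb RN_kv$. Call the final space $U_k$.

Every unit vector of $U$ is a combination of vectors $N_I\tilde r$, with $I\subset\{k,\dots,L\}$ and $|I|<\dim U$, whose coefficients have absolute sum at most $(3H/\theta)^{\dim U-1}$. This follows by induction. Indeed, after an enlargement a unit vector has the form $aN_kv+v'$, where $v'$ lies in the previous space, $|a|\le1/\theta$ and $|v'|\le1+H/\theta$.

Let $r_{L+1}=\tilde r$, and let $r_k$ be the orthogonal projection of $N_kr_{k+1}$ onto $U_k$. Then
$$N_k\cdots N_L\tilde r-r_k=\sum_{j=k}^LN_k\cdots N_{j-1}(N_jr_{j+1}-r_j),\qquad|N_jr_{j+1}-r_j|\le\theta|r_{j+1}|.$$
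By backward induction, the sum has norm at most $2H^2L\theta\le H$, and $|r_k|\le2H$. Therefore
$$|f(x^*)|\le2H^2L\theta|\ell|+2H(3H/\theta)^{w-1}\beta\le C_{w,\Gamma}L\theta.\qquad\square$$

**Lemma 2.5.** *Let $X\subset D$ be a box and $0<h\le\delta\le1$. In $(n/h)^C(n/\delta)^{Cq}$ operations one can compute a list $\mathcal L(X,h)\subset X$ such that for every $x\in X$ some $z\in\mathcal L(X,h)$ satisfies*
$$|g(z)-g(x)|\le h,\qquad\|G(z)-G(x)\|\le h,\qquad\|c(z)-c(x)\|_\infty\le\delta/8.$$

*Proof.* Let $R_k$ be the linear part of $E_k(x_k)$. Starting from $y_{n+1}=p$ and $G_{n+1}=0$, put
$$y_k=E_k(x_k)y_{k+1},\qquad G_k=R_kG_{k+1}R_k^\top+V_k(y_k)V_k(y_k)^\top.$$
Then $y_1=g(x)$ and $G_1=G(x)$. Call $(y_k,G_k,\sum_{i\ge k}c_i(x_i))$ the state of $(x_k,\dots,x_n)$. Its entries are bounded by $Cn$.

Divide the state space into cells, of side $h'$ in the first two components and $\delta/(16n)$ in the third. For $k=n,\dots,1$, extend each retained partial setting by all values of $x_k$ on a grid of mesh $h'$. Then retain one partial setting in each occupied cell.

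Follow a given $x$ through these replacements. As the motions are isometries, each stage increases the three errors by at most $Ch'$, $Cnh'$ and $h'+\delta/(16n)$, respectively. So $h'=h/(Cn^2)$ suffices. Counting cells gives the cost. □

## 3 The method

Decreasing $\delta$ if necessary, we assume $\delta\le\min\{1/n,r_0/2\}$.

**Algorithm 1** Trimming with an existence test

**Input:** a normalized arm, $X^0$, $P\in M$, $c$, $\delta$
**Output:** an exact $(\delta,c)$-representation $A$

1. Set $h:=\delta$.
2. Set $Z:=\{z\in\mathcal L(X^0,h):|g(z)-P|\le h\}$.
3. Let $A'$ consist of all $a\in\mathcal L(X^{\delta/2},h)$ with
$$\sigma(a)>0\quad\text{and}\quad|g(a)-P|\le\min\Big\{\frac{\sigma(a)^2}{28n},\frac{\delta\sigma(a)}{8n}\Big\}. \tag{6}$$
4. If some $z\in Z$ has no $a\in A'$ with $\|c(a)-c(z)\|_\infty\le\delta/2$, halve $h$ and go to line 2.
5. Return $A:=\{\hat a:a\in A'\}$, where $\hat a$ is the limit of the iteration
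$$x\mapsto x-Dg(a)^+(g(x)-P) \tag{7}$$
started at $a$.

Here $Dg(a)^+$ is the pseudoinverse. Each exact solution $\hat a$ is specified by its starting point $a$. The lists do not depend on $P$, so they can be reused for further targets. The test (6) is of Newton–Kantorovich type.

**Lemma 3.1.** *If $a\in X^{\delta/2}$ satisfies (6), then (7) converges to a point $\hat a$ with $g(\hat a)=P$ and $|\hat a-a|\le\delta/(4n)$. Each step costs $O(n)$ operations and at least halves the error.*

*Proof.* Write $r=|g(a)-P|$ and $\sigma=\sigma(a)$. Consider the ball of radius $2r/\sigma\le\delta/(4n)$ about $a$ in $a+\operatorname{range}Dg(a)^\top$. By (4), $Dg$ is $7n$-Lipschitz. So (7) has Lipschitz constant at most $14nr/\sigma^2\le1/2$ on this ball. It moves $a$ by at most $r/\sigma$, and is therefore a contraction of the ball.

At the fixed point, $g(\hat a)-P$ is orthogonal to $T_{g(a)}M$. Both $g(\hat a)$ and $P$ lie within $2\delta\le r_0$ of $g(a)$, so they coincide. □

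The algorithm stops early if approximate solutions are accompanied by well-conditioned exact ones. We cannot ensure this by keeping $P$ away from the critical values.

**Example 3.2.** Let the first joint rotate a vertical plane about a vertical axis. In this plane mount a planar arm, based on the axis, with $n-1$ unrestricted joints and links of lengths $1/2,1/4,\dots,2^{1-n}$.

Whenever the links are collinear, no joint gives the tip a radial velocity. The critical values thus contain all spheres about the base whose radius is an odd multiple of $2^{1-n}$ below $1$. Every point of the unit ball lies within $2^{1-n}$ of a critical value.

### 3.1 Existence of well-conditioned solutions

For compact $S\subset X^0$, let $\mathcal B(S,\eta,\varepsilon)$ be the set of all $P\in M$ with $\operatorname{dist}(P,g(S))\le\varepsilon$ for which no $x$ satisfies
$$g(x)=P,\qquad\operatorname{dist}_\infty(x,S)\le\eta,\qquad\Delta_m(x)\ge\varepsilon.$$
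This set is a difference of two compact sets. We estimate its volume first for settings of corank at most one.

**Lemma 3.3.** *There is an absolute $K_1$ with the following property. If $\eta\le1/n$ is small and $\Delta_{m-1}\ge\eta$ on $S$, then $\operatorname{vol}\mathcal B(S,\eta,\eta^{K_1})\le C\eta$.*

*Proof.* Fix $d$ with $\binom{d+m}m>(2d+1)^{m-1}$. Put $W:=\dim\mathcal P_d\ge\binom{d+m}m$ and $w:=W^W$. Define
$$\theta_1:=1,\qquad\theta_{k+1}:=(\eta^{18d+4}\theta_k)^w,\qquad\beta:=\theta_W,\qquad\varepsilon:=\eta^2\beta=:\eta^{K_1}.$$
Let $P\in\mathcal B:=\mathcal B(S,\eta,\varepsilon)$. Choose $x\in S$ with $|g(x)-P|\le\varepsilon$, and a set $J$ of $m-1$ joints with $|v_J(x)|\ge\eta$.

*Step 1: a height function.* The six fields of translation along, and rotation about, the coordinate axes span the tangent spaces of $M$, uniformly on $\Omega$. So one of them, say $Y$ with flow $\phi_s$, satisfies $|v_J(x)\wedge Y(g(x))|\ge\eta/C$. For $\|t\|_1\le\eta^3$ consider the equation
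$$g(x+t+u)=\phi_s(P) \tag{8}$$
in the unknowns $u\in\mathbb R^J$ and $s\in\mathbb R$. Near $g(x)$ it is equivalent to its projection onto $T_{g(x)}M$.

The residual at $(u,s)=0$ is at most $C\eta^3$. The matrix with columns $v_j(x)$, $j\in J$, and $-Y(g(x))$ has an inverse of norm at most $C/\eta$. On a ball of radius $O(\eta^2)$, the derivative of the projected equation differs from this matrix by $O(\eta^2)$. The contraction principle therefore gives a smooth solution with
$$|u(t)|+|s(t)|\le C\eta^2,\qquad|s(0)|\le C\varepsilon/\eta.$$
The setting $x(t):=x+t+u(t)$ is within $\eta$ of $x$, and $|v_J\wedge Y|\ge\eta/C$ still holds there.

*Step 2: targets with $|s(t)|\ge\beta$ for some $t$.* Changing the sign of $Y$ if necessary, assume $s(t)\ge\beta$. Differentiate (8) along $\lambda t$, $0\le\lambda\le1$, and take the exterior product with $v_J$. This gives
$$\Big|\frac{d}{d\lambda}s(\lambda t)\Big|\le\frac C\eta\|t\|_1\,\Delta_m(x(\lambda t))\le\Delta_m(x(\lambda t)).$$
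The values of $s(\lambda t)$ taken where $\Delta_m<\varepsilon$ thus have measure at most $\varepsilon$. Every other $s\in[|s(0)|,\beta]$ is attained with $\Delta_m\ge\varepsilon$, so that $\phi_s(P)\notin\mathcal B$.

Apply Lemma 2.3 to the twelve possible flows with $\tau=C\varepsilon/\eta$. The targets in this step have volume at most $C\varepsilon/(\eta\beta)=C\eta$.

*Step 3: the remaining targets.* These satisfy
$$|g(x(t))-P|\le C\beta\quad\text{whenever }\|t\|_1\le\eta^3. \tag{9}$$
We construct a polynomial that depends only on $J$, the arm and $\eta$, and nearly vanishes at all such $P$.

Fix a basis of $\mathcal P_d$ that contains the constant $1$. Let $\operatorname{ev}(y)\in\mathbb R^W$ be the vector of its values at $y$. For $z\in D$, let $z[u]$ be obtained by replacing the entries in $J$ by $u\in D_J$, where $D_J$ is the projection of $D$ onto these entries. Put
$$\mu_k:=\max_{z\in D,\ u^1,\dots,u^k\in D_J}\Big|\bigwedge_{a=1}^k\operatorname{ev}(g(z[u^a]))\Big|.$$
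In each variable $u_j$, the vector $\operatorname{ev}(g(z[u]))$ is an ordinary or trigonometric polynomial of degree at most $d$. For fixed $z$ its values therefore span at most $(2d+1)^{m-1}<W$ dimensions. Thus $\mu_W=0$, whereas $\mu_1\ge1$.

Take the least $k\ge1$ with $\mu_{k+1}\le\theta_{k+1}$. Then $k<W$ and $\mu_k\ge\theta_k$. Fix $z^*,u^1,\dots,u^k$ attaining $\mu_k$. Let $U_J$ be the span of the vectors $\operatorname{ev}(g(z^*[u^a]))$, and let $F_J\in\mathcal P_d$ have a unit coefficient vector orthogonal to $U_J$. None of these choices involves $P$ or $x$.

Now consider
$$f(z):=\operatorname{ev}(P)\wedge\bigwedge_{a=1}^k\operatorname{ev}(g(z[u^a])).$$
The settings $x(t)$ and $x+t$ differ only in $J$. Hence (9) gives
$$|f(x+t)|\le\mu_{k+1}+C\beta\le C\theta_{k+1}\qquad\text{for }\|t\|_1\le\eta^3.$$

Rigid motions $E$ act linearly on evaluation vectors, say $\operatorname{ev}(Ey)=\mathcal R(E)\operatorname{ev}(y)$. So each component of $f$ has the form required in Lemma 2.4, with $r=\operatorname{ev}(p)^{\otimes k}$. The $i$-th factor is $\mathcal R(E_i(z_i))^{\otimes k}$ if $i\notin J$, and the constant matrix $\bigotimes_a\mathcal R(E_i(u_i^a))$ if $i\in J$. The full product is a tensor product of $k$ matrices representing bounded motions, so $\Gamma$ is absolute.

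Lemma 2.4 with $\rho=\eta^3$ and $n\le1/\eta$ yields
$$\mu_k\operatorname{dist}(\operatorname{ev}(P),U_J)=|f(z^*)|\le C\eta^{-4}\theta_{k+1}^{1/w}=C\eta^{18d}\theta_k.$$
Hence $|F_J(P)|\le C\eta^{18d}$. By Lemma 2.2 this confines $P$ to a set of volume $C\eta^6$. There are at most $n^5\le\eta^{-5}$ choices of $J$, which completes the proof. □

For positions it remains to treat settings of rank one. We show that the image near such a setting contains a solid cone. In the next two lemmas, $\psi(t)=E_1(t_1)\cdots E_N(t_N)0$ is the position map of an arm that need not be normalized.

**Lemma 3.4.** *Let $b_i=\rho_ie$ for all $i$, where $|e|=1$ and $\rho_1\ne0$. Suppose that no sphere or plane contains $\psi(\mathbb R^N)$. For every open cube $U$ centered at $0$ there are $\kappa\in(0,1)$ and a unit vector $e_0$ such that each point of*
$$\bigcup_{0<s\le\kappa}B(se_0,\kappa s) \tag{10}$$
*equals $\psi(t)$ for some $t\in U$ with $\Delta_3(t)>0$.*

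*Proof.* Let $T$ be the tangent cone of $\psi(U)$ at $0$, that is, the set of limits of $y_j/s_j$ with $y_j\in\psi(U)$ and $s_j\downarrow0$. We first show that $T$ has interior points. Suppose it has none. Then the following holds.

$(*)$ If $\xi$ is analytic on a connected open set and $\mathbb Re+\mathbb R_+\xi(t)\subset T$ for all $t$, then some unit vector is orthogonal to $e$ and to all $\xi(t)$.

Indeed, where the projection of $\xi$ onto $e^\perp$ is nonzero, its direction cannot fill an arc and so is locally constant. Analytic continuation gives $(*)$.

Call joint $i$ *moving* if $\rho_i\ne0$, and *idle* otherwise. A moving joint has $\omega_i\perp e$. An idle joint rotates about an axis through $0$. Idle joints at the end of the arm do not affect $\psi$, so we may assume that joint $N$ is moving.

*Idle joints.* Turn only the idle joints, by small angles $t$, and let $R(t)$ be the product of their rotations. The tip stays at $0$, and the image of the differential contains $e$ and $R(t)e$. This image lies in $T$. By $(*)$, all $R(t)e$ lie in a plane $(\nu')^\perp$ containing $e$.

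Turning one idle joint at a time, we see that each is either *axial*, with $\omega_i\parallel e$, or *normal*, with $\omega_i\parallel\nu'$. No axial joint precedes a normal one, since together they would move $e$ out of this plane.

*Second order.* Let $\sum_i\rho_it_i=0$ and $a\in\mathbb R$. Along the curve $st+s^2(a/\rho_1,0,\dots,0)$ we have $\psi=s^2(ae+Q(t))+O(s^3)$, where
$$Q(t)=\frac12\sum_it_i^2\,\omega_i\times b_i+\sum_{i<j}t_it_j\,\omega_i\times b_j.$$
By $(*)$ there is a unit vector $\nu\perp e$ orthogonal to all these $Q(t)$.

For a moving joint $l$ put $k_l:=\omega_l\times e/\rho_l$. For $l>1$ choose $t_1=-1/\rho_1$ and $t_l=1/\rho_l$. Let all other entries vanish, except possibly $t_i$ for one idle joint $i<l$. Then
$$Q(t)=\tfrac12(k_l-k_1)+t_i\,\omega_i\times e. \tag{11}$$
It follows that $\nu\cdot k_l$ has a common value $\lambda$ for all moving joints, and that $\omega_i\parallel\nu$ for all normal joints.

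For a moving joint, $\nu\times\omega_l$ is parallel to $e$ and hence equals $\lambda\rho_le$. Put $F(y):=\nu\cdot y-\lambda|y|^2/2$. Its derivative along $V_i$ is
$$y\cdot(\nu\times\omega_i-\lambda\rho_ie).$$
Thus all moving and all normal joints preserve $F$. If there is no axial joint, then $F\circ\psi=0$, contrary to the hypothesis.

*Axial joints.* Otherwise let $i$ be the first axial joint, and let $l>i$ be moving. Turning joint $i$ by a small angle $\vartheta$ leaves the tip and all velocities unchanged. It replaces $k_l$ by its rotation $R_\vartheta k_l$ about $e$. By (11) at this setting,
$$\mathbb Re+\mathbb R_+(R_\vartheta k_l-k_1)\subset T.$$
A circular arc in $e^\perp$ is not contained in a line, so $(*)$ forces $k_l=0$. Hence joint $l$ is prismatic.

All joints from $i$ on therefore rotate about, or translate along, the line $\mathbb Re$. They keep the tip on this line. Since $\lambda=\nu\cdot k_N=0$, the function $F$ vanishes there. The earlier joints preserve $F$, and again $F\circ\psi=0$. This contradiction shows that $T$ has interior points.

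*The cone.* Let $\Sigma$ be the union of the boundary of $\psi(U)$ and the critical values of $\psi|_U$. It is semialgebraic of dimension at most two. Its tangent cone at $0$ is the part with $s=0$ of the frontier of $\{(y,s):s>0,\ sy\in\Sigma\}$. The frontier of a semialgebraic set has smaller dimension than the set [4, Section 2.8]. So this tangent cone also has dimension at most two.

Choose a unit vector $e_0\in T$ outside it. For sufficiently small $\kappa$, the connected set (10) misses $\Sigma$. It meets $\psi(U)$ because $e_0\in T$. It is therefore contained in $\psi(U)$ and consists of regular values. □

We now make this statement uniform. Let $\mathcal Q:=\operatorname{span}\{1,y_1,y_2,y_3,|y|^2\}$, with the Euclidean norm on coefficients.

**Lemma 3.5.** *There is an absolute $K_2\ge1$ such that the following holds for small $\eta$ and $\alpha=\eta^{K_2}$. Suppose that $N\le26$ and*

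*(a) $|b_1|\ge\eta$, and $|b_i|\le7$ for all $i$;*

*(b) $\max_{\|t\|_\infty\le1}|F(\psi(t))|\ge\eta\|F\|$ for all $F\in\mathcal Q$;*

*(c) $|b_i\times b_j|\le\alpha$ for all $i,j$.*

*Then there are $\kappa\in[\alpha,1]$ and a unit vector $e_0$ such that each point of*
$$\bigcup_{\eta\kappa^4\le s\le\kappa}B(se_0,\kappa s) \tag{12}$$
*equals $\psi(t)$ for some $t$ with $\|t\|_\infty<\eta$ and $\Delta_3(t)\ge\alpha$.*

*Proof.* For revolute joints, use $\tan(t_i/2)$ as the variable and strengthen $|t_i|<\eta$ to $|\tan(t_i/2)|<\eta/2$. By the Tarski–Seidenberg theorem, the pairs $(\eta,\alpha)\in(0,1)^2$ for which the strengthened implication holds form a semialgebraic set. The implication remains true when $\alpha$ decreases.

It suffices to find some admissible $\alpha>0$ for each $\eta$. The supremum of these $\alpha$ is then a positive semialgebraic function of $\eta$, and such a function exceeds a power of $\eta$ near $0$ [4, Section 2.6].

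Fix $\eta$. The arms satisfying (a) and (b) form a compact set. Consider one of them with all $b_i\times b_j=0$. Lemma 3.4 provides $\kappa$ and $e_0$ such that every point of the compact set (12) has an admissible preimage with $\Delta_3>0$. By the implicit function theorem and compactness, this persists for all nearby arms, with a common positive lower bound on $\Delta_3$.

Finitely many such neighborhoods cover the arms with all $b_i\times b_j=0$. For sufficiently small $\alpha$ they cover all arms satisfying (a)–(c). Finally, decrease $\alpha$ below the finitely many values of $\kappa$ and the lower bounds on $\Delta_3$. □

**Theorem 3.6.** *There is an absolute constant $K$ with the following property. Consider the position task for any normalized arm, or the pose task for a normalized arm satisfying (5). Let $S\subset X^0$ be compact and $0<\eta\le\min\{1/n,\chi\}$. Outside a set of volume at most $\eta$, every $P\in M$ with $\operatorname{dist}(P,g(S))\le\eta^K$ admits an $x$ with*
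$$g(x)=P,\qquad\operatorname{dist}_\infty(x,S)\le\eta,\qquad\sigma(x)\ge\eta^K.$$

*Proof.* It suffices to prove $\operatorname{vol}\mathcal B(S,\eta,\varepsilon)\le C\eta$ for small $\eta$, with $\varepsilon$ a fixed power of $\eta$. Indeed, $\eta\le1/2$ and $\sigma\ge\Delta_m/C$, so passing to a fixed power of $\eta$ removes the constants and the smallness requirement. For poses, the estimate is Lemma 3.3.

For positions put
$$\eta_1:=\eta^{36},\qquad\alpha:=\eta_1^{K_2},\qquad\varepsilon:=\alpha^{K_1+7},\qquad\mathcal B:=\mathcal B(S,\eta,\varepsilon).$$
If some $F\in\mathcal Q$ of norm one has $\max_D|F\circ g|\le\eta^6$, then $|F|\le C\eta^6$ on $\mathcal B$, and Lemma 2.2 gives the claim. Assume that there is no such $F$. For $P\in\mathcal B$ choose $x\in S$ with $|g(x)-P|\le\varepsilon$.

*Case 1: $|v_1(x)|<\eta_1$.* The first joint is revolute, and $P$ is within $\eta_1+\varepsilon$ of its fixed axis. These targets have volume at most $C\eta$.

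*Case 2: $\Delta_2(x)\ge\alpha$.* Then $P\in\mathcal B(S',\alpha,\alpha^{K_1})$ for $S':=S\cap\{\Delta_2\ge\alpha\}$. By Lemma 3.3 these targets have volume at most $C\alpha$.

*Case 3: $|v_1(x)|\ge\eta_1$ and $\Delta_2(x)<\alpha$.* Let $\mathcal T$ be the compact set of all $t$ with at most five nonzero entries, $\|t\|_1\le1$ and $x+t\in D$. The five-dimensional space $\mathcal Q$ is invariant under rigid motions. So Lemma 2.4 applies to $F\circ g$ with $w=5$ and $\rho=1$, and gives
$$\max_{t\in\mathcal T}|F(g(x+t))|\ge\Big(\frac{\eta^6}{Cn}\Big)^5\ge\frac{\eta^{35}}C\qquad\text{for }F\in\mathcal Q,\ \|F\|=1.$$

In particular, the evaluation functionals at the points $g(x+t)$ span $\mathcal Q^*$. Choose five elements of $\mathcal T$ whose functionals have the largest absolute determinant. By Cramer's rule, every other one is a combination of these with coefficients in $[-1,1]$. The lower bound therefore holds, up to a factor $5$, on these five elements alone.

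Keep joint $1$ and the at most $25$ joints which they use. Freeze all other joints at $x$, and move the origin to $g(x)$. This changes norms on $\mathcal Q$ by a bounded factor. By (3), the resulting arm satisfies Lemma 3.5 with $\eta_1$ in place of $\eta$. Let $\kappa$ and $e_0$ be given by that lemma.

For each integer $j\ge0$ fix, independently of $P$, a $2^{-j-1}$-net of the unit sphere with at most $C4^j$ points. Choose $j$ with $2^{-j}\le\kappa<2^{1-j}$, and a point $e'$ of that net with $|e'-e_0|\le\kappa/2$. Since $\varepsilon\le\eta_1\kappa^5/2$,
$$P+se'\in g(x)+B(se_0,\kappa s)\qquad\text{for }\eta_1\kappa^4\le s\le\kappa.$$
By Lemma 3.5, none of these points is in $\mathcal B$. Thus $\{s\in[0,2^{-j}]:P+se'\in\mathcal B\}$ has measure at most $16\eta_12^{-4j}$. By Lemma 2.3, the targets in this case have volume at most
$$\sum_{j\ge0}C\,4^j\,\eta_12^{-3j}\le C\eta_1.\qquad\square$$

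### 3.2 Correctness and complexity

**Theorem 3.7.** *Consider the position task for any normalized arm, or the pose task for a normalized arm satisfying (5).*

*(i) Whenever Algorithm 1 stops, $A$ is an exact $(\delta,c)$-representation for $P$. Each element can then be evaluated to accuracy $2^{-k}$ in $O(nk)$ operations.*

*(ii) For every $\gamma\in(0,1)$ and all $P$ outside a set of volume at most $\gamma$, the algorithm stops after at most*
$$(n/\delta)^{C(q+1)}(\gamma\chi)^{-C}$$
*operations. In particular, it stops for almost every $P$.*

*Proof.* (i) By Lemma 3.1, $A\subset X^\delta$ consists of exact solutions, with the stated cost of evaluation. Let $\bar x\in X^0$ satisfy $g(\bar x)=P$. Lemma 2.5 gives $z\in Z$ with $\|c(z)-c(\bar x)\|_\infty\le\delta/8$. Line 4 gives $a\in A'$ with $\|c(a)-c(z)\|_\infty\le\delta/2$. Finally, $\|c(\hat a)-c(a)\|_\infty\le\|\hat a-a\|_1\le\delta/4$. These errors add up to less than $\delta$.

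(ii) Cover $[-5n,5n]^q$ by at most $N_c:=(81n/\delta)^q$ closed cubes of side $\delta/8$. Their preimages under $c$ are compact sets covering $X^0$. Apply Theorem 3.6 to each of them with
$$\eta:=\min\{\gamma/N_c,\ \delta/(8n),\ \chi\}.$$
The exceptional sets have total volume at most $\gamma$. Let $P$ lie outside them, and let $h\le\delta\eta^{2K}/(56n)$.

Take $z\in Z$ and one of the compact sets, $S$, that contains it. Since $\operatorname{dist}(P,g(S))\le h\le\eta^K$, there is a solution $x$ within $\eta$ of $S$ with $\sigma(x)\ge\eta^K$. It lies in $X^{\delta/2}$, and
$$\|c(x)-c(z)\|_\infty\le n\eta+\delta/8\le\delta/4.$$
Lemma 2.5 and Weyl's eigenvalue inequality give $a\in\mathcal L(X^{\delta/2},h)$ with
$$|g(a)-P|\le h,\qquad\sigma(a)^2\ge\eta^{2K}-h\ge\eta^{2K}/2,\qquad\|c(a)-c(z)\|_\infty\le\delta/2.$$
This $a$ satisfies (6). Hence the algorithm stops, at the latest, at the first such value of $h$. Summing the costs in Lemma 2.5 over the halvings gives the bound. □

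## 4 Applications to robot design

With $q=1$, the best element of $A$ is an exact solution in $X^\delta$ whose cost $c$ exceeds that of any solution in $X^0$ by at most $\delta$. For example, $c$ may measure, up to a constant, the total joint travel from the current setting. Such a choice among solutions is the motivation given in [10].

The tolerance disappears for revolute joints without limits. It also disappears if the limits contain a common random margin.

**Corollary 4.1.** *Let $0<\delta,\gamma<1$, and let the hypotheses of Theorem 3.7 hold for the box $X^\delta$. Let $t$ be uniform in $[0,\delta]$. Let $P$ be independent of $t$, with density at most $\varphi$, where $\varphi\ge1$. With probability at least $1-\gamma$, one can decide whether $P\in g(X^t)$, and if so find an exact solution in $X^t$, in $(n\varphi/(\delta\gamma\chi))^C$ operations. No wrong answer is ever given.*

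*Proof.* Put $s:=\gamma\delta/8$. The event $t<s$ has probability $\gamma/8$. Outside it, run Algorithm 1 with $q=0$ and tolerance $s$ on the boxes $X^{t-s}$ and $X^t$. By Theorem 3.7, both runs meet the cost bound except with probability $\gamma/2$.

A nonempty first output gives a solution in $X^t$. An empty second output proves that there is none. In the remaining case, $P\in g(X^{t+s})\setminus g(X^{t-s})$. For fixed $P$, this confines $t$ to an interval of length $2s$, which has probability at most $\gamma/4$. □

The next statement bounds the boundary layer of the workspace, uniformly over all geometries.

**Corollary 4.2.** *There is an absolute $K'$ with the following property. Consider the position task for a normalized arm with $n$ revolute joints and $X^0=[-\pi,\pi]^n$. For $0<\varepsilon\le1$, the points within $\varepsilon$ of the boundary of $g(X^0)$ have volume at most $Cn\varepsilon^{1/K'}$.*

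*Proof.* Apply Theorem 3.6 with $S=X^0$ and $\eta\le1/n$. A nonexceptional target is either farther than $\eta^K$ from $g(X^0)$ or has a solution with $\sigma\ge\eta^K$. In the second case, reduce the angles modulo $2\pi$. Lemma 3.1 shows that the ball of radius $\eta^{2K}/(Cn^2)$ about the target is reachable.

For a suitable $K'$, all targets within $\eta^{K'}$ of the boundary are thus exceptional. Take $\eta=\varepsilon^{1/K'}$. If this exceeds $1/n$, the claimed bound is trivial. □

Finally, condition (5) can be secured by a fixed part of the arm.

**Proposition 4.3.** *For almost every ordered choice of nine lines there is a $\chi>0$ with the following property. Every normalized arm with nine consecutive revolute joints that have these axes at $x=0$ satisfies (5), whatever its other joints and its limits are.*

*Proof.* Oriented lines are the pairs $(\omega,b)\in\mathbb R^6$ with $|\omega|=1$ and $\omega\cdot b=0$. Nine-tuples of lines therefore form a manifold of dimension $36$.

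The form $\omega\cdot b$ has signature $(3,3)$, so it does not vanish identically on a four-dimensional subspace. The lines in such a subspace thus form a set of dimension at most two. The four-dimensional subspaces form a manifold of dimension eight. Hence the nine-tuples of rank at most four form a semialgebraic set of dimension at most $26$.

The axes at $x=0$ can be recovered semialgebraically from the displaced axes and the sines and cosines of the nine angles. So the tuples that reach rank at most four at some setting form a set of dimension at most $35$.

For every other tuple, the largest norm of a fivefold exterior product of the displaced axes has a positive minimum $\chi_0$ over the torus of angles. The linear map from $(\omega,b)$ to the velocity of a pose in $\Omega$ has a uniformly bounded inverse, and the preceding joints act isometrically. Therefore $\Delta_5\ge\chi_0/C$. □

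Enlarging the unit of length by a factor $\Lambda\ge1$ reduces $\chi_0$ by at most a factor $\Lambda^5$. The normalization (2) thus affects $\chi$ only polynomially.

## 5 Outlook

The exponents in our proofs are very large, and $K_2$ is not explicit. Algorithm 1 does not use their values, but we make no claim about its practical speed. It would be useful to find the true exponent in Theorem 3.6 and to combine the lists of Lemma 2.5 with the bounds of the αBB method.

Three further questions remain open. The first is whether (5) can be dropped for poses. The second is whether the tolerance can be removed for arbitrary fixed limits, where one-sided motions create cusps to which Lemma 3.4 does not apply. The third concerns unreachable targets: our method certifies unreachability, but does not represent the settings closest to such a target.
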